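\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ck}{\mathcal{C}_k(\varepsilon,\theta)}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}

\title{Saturation of the Temporal--Spatial Minimax Rate\\ in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

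\begin{document}
\maketitle

\begin{abstract}\noindent
A curve of densities on $[0,1]^d$, bounded above and below, is observed through $M$ independent
samples, and its velocity obeys $\|\nabla_t^kv\|\le\varepsilon$. Kim proved a lower bound on the
$W_2$-risk of forecasting the curve, with $M$-exponent $\gamma_d(k+1)/(k+1+\gamma_d)$, where
$\gamma_d=\min(1/d,1/2)$. He conjectured that it is attained for every $k$. We prove a polynomially
larger lower bound for all $d\ge2$ and $k\ge3$, which disproves the conjecture: however large $k$
is, the risk at horizon $h$ is at least $(h+M^{-1/(3d+1)})^{3+o(1)}$. The cause is a short-wave
instability of curves with parallel acceleration. The new exponent is locally optimal: for every
$k\ge2$ and $\beta<3$, risk $(h+M^{-1/(3d+1)})^{\beta}$ is attainable for densities in a sup-norm
neighborhood of the uniform one. In the remaining cases, $k=1$ or $d=1$, we attain Kim's rate under
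arbitrary density bounds, up to a logarithm if $d=2$. No upper bound assumes a bound on spatial
derivatives. Thus the local minimax exponent is given by Kim's formula when $d=1$, and by the same
formula with $\min(k,2)$ in place of $k$ when $d\ge2$.
\end{abstract}

\section{Introduction}

When a population is sampled afresh at each of many times, older samples help to predict its future
law only to the extent that the intervening drift can be removed. In Wasserstein space the
regularity of this drift is measured by the covariant derivatives of the velocity field $v$. Under
the constraint $\|\nabla_t^kv\|\le\varepsilon$, Kim \cite[Theorem~5, Corollary~2]{kim} showed that a
forecast at horizon $h$, based on $M$ samples spread densely over a unit time interval, has
worst-case $W_2$-risk at least of order
\begin{equation}\label{eq:kim}
 \big(h+M^{-\gamma_d/(k+1+\gamma_d)}\big)^{k+1},\qquad \gamma_d=\min(1/d,1/2),
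\end{equation}
for fixed $\varepsilon$. He gave a matching estimator for $k=0$, and posed the attainability of
\eqref{eq:kim} for $k\ge1$ as his Conjecture~1 and Open Problem~1. A positive answer would mean that
a very smooth curve is almost as easy to learn as a constant one. We show that for $d\ge2$ this is
not so, and we find the correct exponent.

\paragraph{Where smoothness stops helping.} Here is the heuristic picture. A covariant derivative
sees only the gradient part of the rate of change of a vector field. Even if $\nabla_t^2v=0$,
particles can have a third time derivative $w\ne0$, provided it is orthogonal to gradients. A small
ripple $\rho$ in the density then obeys, to leading order,
\[
 \partial_t^3\rho=w\cdot\nabla\rho .
\]
Ripples of wavelength $\eta$ therefore grow exponentially on the time scale $\eta^{1/3}$, at no cost
in $\|\nabla_t^kv\|$. They can carry about $\eta^{-d}$ bits and move mass by about $\eta$, while only
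about $M\eta^{1/3}$ samples see them. Equating $\eta^{-d}$ and $M\eta^{1/3}$ suggests the risk
$M^{-3/(3d+1)}$ for every $k\ge2$.

\paragraph{Contributions.} Table~\ref{tab} compares the results with \eqref{eq:kim}.
\begin{itemize}
\item \textbf{A larger lower bound.} For $d\ge2$ and $k\ge2$ the risk is at least
$(h+M^{-1/(3d+1)})^{3+o(1)}$, and at least $h^{3+o(1)}$ even if the past is known exactly
(Theorem~\ref{thm:lower}). For $k\ge3$ this improves both exponents in \eqref{eq:kim}.
\item \textbf{The conjectured rate for $k=1$ and for $d=1$.} In these cases \eqref{eq:kim} is
attained up to a constant, or up to a logarithm when $d=2$ (Theorem~\ref{thm:one}).
\item \textbf{Optimality of the saturated exponent.} For $d\ge2$ and $k\ge2$, every power
$\beta<3$ of $h+M^{-1/(3d+1)}$ is attained near the uniform density (Theorem~\ref{thm:two}).
\end{itemize}

\begin{table}[t]
\centering\small
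\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccll}
\hline
Range & Exponent in \eqref{eq:kim} & Minimax exponent & New here & Precision\\
\hline
$d=1$, $k\ge1$ & $\frac{k+1}{2k+3}$ & $\frac{k+1}{2k+3}$ & upper bound & constants\\
$d\ge2$, $k=1$ & $\frac2{2d+1}$ & $\frac2{2d+1}$ & upper bound & constants (log if $d=2$)\\
$d\ge2$, $k=2$ & $\frac3{3d+1}$ & $\frac3{3d+1}$ & upper bound & local exponent\\
$d\ge2$, $k\ge3$ & $\frac{k+1}{d(k+1)+1}$ & $\frac3{3d+1}$ & both bounds & local exponent\\
\hline
\end{tabular}
\caption{Exponents of $1/M$ at short horizons. ``Local'' means that the upper bound approaches the
stated exponent as the density bounds approach $1$; see Corollary~\ref{cor}.}
\label{tab}
\end{table}

\paragraph{Technique.} For the lower bound we place growing wave packets on a fixed background curve
and correct them until $\nabla_t^2v=0$ holds to high order. The upper bounds share one estimator,
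which repeatedly estimates the drift, removes it from fresh samples, and pools them. It requires the
drift to be Lipschitz up to a small $L^2$ error. We deduce this spatial regularity from the temporal
constraint and the density bounds.

\paragraph{Scope and outline.} Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:lower}
and~\ref{sec:upper} state the bounds, and Section~\ref{sec:disc} says what they leave open. The
three appendices prove the three theorems.

\section{Related work}

\paragraph{Forecasting from snapshots.} The problem, the packing of the endpoint along the time axis,
and the proposal to pool drift-corrected samples come from \cite{kim}. The closest upper bound is in
a later version of that paper \cite{kim2}. For $d\ge3$ and bounded particle acceleration, it attains
the $k=1$ rate by time-weighted matching. Unless the acceleration vanishes, its constant depends on
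the window length times a Lipschitz bound on the velocity. Theorem~\ref{thm:one} has no such
dependence. The models differ: \cite{kim2} requires a gradient velocity only at the last observation
time, whereas here, as in \cite{kim}, the velocity is a gradient at all times. Related statistical
problems are Wasserstein regression with loss at the design points \cite{mnw}, and estimation of a
spatially smooth velocity field \cite{ybm}.

\paragraph{Geometry and instability.} We use Otto's description of Wasserstein space as a quotient
of the diffeomorphism group \cite{otto}, and the covariant calculus of \cite{ag,gigli,lott}.
Curvature in this geometry can be unbounded at high frequencies; see \cite{grs} for an explicit
computation. Testing well-posedness with oscillatory solutions goes back to Lax \cite{lax}.
Correcting a growing linear mode to a high-order approximate nonlinear solution is Grenier's method
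\cite{grenier}.

\paragraph{Stability and regularity.} Lemma~\ref{lem:stab} is a variant of the stability estimates
for strongly convex Brenier potentials \cite{hr,manole}. A version with an integrable convexity
defect is \cite[Lemma~2]{kim2}. Lemma~\ref{lem:hj} combines the classical semiconcavity argument
\cite{cs} with maximal functions along a flow, as in \cite{cdl}; see \cite{cpt} for related Sobolev
estimates. The pointwise inequalities we use are of Haj\l asz type \cite{haj}.
Appendix~\ref{app:two} borrows commutator estimates and material derivatives of coarse-grained
fields from the theory of the Euler equations \cite{cet,isett}.

\section{Setup}\label{sec:setup}

Let $\Omega=[0,1]^d$; we identify measures with their densities. At each design time $t_i=i\Delta$,
where $1\le i\le n$ and $\Delta=1/n$, we observe $N$ samples from $\mu_{t_i}$. All $M=Nn$ samples are
independent. The target is $\mu_T$, where $T=1+h$ and $0\le h\le1$.

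The tangent space at $\mu$ is the closure of the gradients in $L^2(\mu;\R^d)$, with orthogonal
projection $\Pi_\mu$. The velocity $v_t$ is the tangent field satisfying
$\partial_t\mu+\dv(\mu v)=0$ with no flux through $\partial\Omega$. The material and covariant
derivatives are
\[
 D_t=\partial_t+v\cdot\nabla,\qquad \nabla_tu=\Pi_{\mu_t}D_tu .
\]

\begin{definition}[Smoothness class and risk]
For $k\ge1$, the class $\Ck$ consists of the curves $(\mu_t)_{0\le t\le T}$ of probability densities
on $\Omega$ such that $\mu$ and $\nabla_t^jv$, $0\le j<k$, are $C^1$ on $[0,T]\times\Omega$, and
\[
 |\log\mu_t|\le\theta,\qquad \|\nabla_t^kv\|_{L^2(\mu_t)}\le\varepsilon\qquad(0\le t\le T).
\]
Its minimax risk is $R_k=\inf_{\hat\nu}\sup_{\mu\in\Ck}\E\,W_2(\hat\nu,\mu_T)$.
\end{definition}

The $C^1$ condition gives the derivatives a classical meaning; no constant below depends on the $C^1$
norms. We write $X_{s,t}$ for the flow of $v$, so that $(X_{s,t})_\#\mu_s=\mu_t$. If $v=\nabla\phi$,
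then $D_tv=\nabla(\partial_t\phi+|v|^2/2)$ is a gradient. Hence $a:=\nabla_tv=D_tv$ is the particle
acceleration. Both $v$ and $a$ are tangent to the faces of $\Omega$.

\paragraph{Reflection.} Reflecting in the faces extends a curve to $\TT=(\R/2\mathbb Z)^d$. Scalars
become even in each coordinate, and vector fields commute with the coordinate reflections. We call
such objects \emph{symmetric}. On symmetric fields, the weighted projections onto gradients on
$\Omega$ and on $\TT$ agree, so covariant derivatives may be computed on $\TT$. We write $Q$ for the
unweighted projection onto gradients on $\TT$, and $P=I-Q$ for the projection onto divergence-free
fields. Norms $\|\cdot\|_p$ refer to Lebesgue measure.

For small $r_0>0$, let
\[
 \mathcal G_{r_0}=\big\{(\id+\nabla\rho)_\#dx:\ \rho\in C^\infty(\TT)\text{ symmetric},\
 \|\nabla^2\rho\|_\infty\le r_0\big\}.
\]
This family of densities on $\Omega$ is regular in the sense of \cite[Definition~2]{kim}. Indeed, its
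members are bounded above and below, and the optimal maps to them from the uniform density are
smooth. It contains the corresponding geodesics, and all perturbations by small compactly supported
potentials.

Finally, set
\[
 k_*=\begin{cases}k,&d=1,\\ \min(k,2),&d\ge2,\end{cases}\qquad
 H_*=M^{-\gamma_d/(k_*+1+\gamma_d)},\qquad
 \psi_d(m)=\begin{cases}m^{-\gamma_d},&d\ne2,\\ \sqrt{\log(2+m)/m},&d=2.\end{cases}
\]
Then $(MH_*)^{-\gamma_d}=H_*^{k_*+1}$, and $H_*=M^{-1/(3d+1)}$ when $d,k\ge2$.

\section{The saturated lower bound}\label{sec:lower}

\begin{theorem}[Saturation]\label{thm:lower}
Let $d\ge2$, $k\ge2$, $\varepsilon,\theta,r_0>0$ and $\beta>3$. There are $c,H_0>0$, depending only on
these parameters, such that
\[
 R_k\ \ge\ c\,\big(h+M^{-1/(3d+1)}\big)^{\beta}
 \qquad\text{whenever }\Delta\le H_*\text{ and }h+H_*\le H_0 .
\]
For $h\le H_0$, a forecaster who knows $(\mu_t)_{t\le1}$ exactly still has worst-case risk at least
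$ch^\beta$. Both statements remain true for the loss $W_1$ and for the subclass of curves with values
in $\mathcal G_{r_0}$.
\end{theorem}

The construction in \cite{kim} moves a distance of order $\varepsilon H^{k+1}$ in time $H$. The
following one reaches almost $H^3$, for every $k$.

\begin{proposition}[An unstable packing]\label{prop:pack}
Let $d,k,\varepsilon,\theta,r_0$ be as above and $0<\kappa<1/6$. There are $c,C,\eta_0>0$ with the
following property. For all $0<\eta\le\eta_0$ and $T\in[1,2]$, the class $\Ck$ contains at least
$\exp(c\eta^{-(1-2\kappa)d})$ smooth curves with values in $\mathcal G_{r_0}$ which coincide on
$[0,T-C\eta^{1/3}\log(1/\eta)]$, and whose values at $T$ are pairwise at $W_1$-distance at least
$c\eta^{1+(d+1)\kappa}$.
\end{proposition}

\section{Matching upper bounds}\label{sec:upper}

\begin{theorem}[Bounded acceleration, or dimension one]\label{thm:one}
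Suppose $k=1$ or $d=1$, and let $\theta>0$. There are $c,C>0$, depending only on $d,k,\theta$, such
that for all $\varepsilon\ge0$ and $\max(h,\Delta)\le H\le c$,
\[
 R_k\le C\big(\varepsilon H^{k+1}+\psi_d(MH)\big).
\]
\end{theorem}

\begin{theorem}[Higher orders]\label{thm:two}
Let $d\ge2$ and $2<\beta<3$. There is $\theta_0=\theta_0(d,\beta)>0$ with the following property. For
$k\ge2$ and $\varepsilon>0$ there are $c,C>0$ such that, for $\theta\le\theta_0$ and
$\max(h,\Delta)\le H\le c$,
\[
 R_k\le C\big(H^{\beta}+\psi_d(MH)\big).
\]
\end{theorem}

\begin{corollary}[The minimax exponent]\label{cor}
Fix $d,k\ge1$ and $\varepsilon,\theta>0$. Let $M\to\infty$ and $h\to0$, with $\Delta\le H_*$.
\begin{itemize}
\item[(i)] If $k=1$ or $d=1$, then $R_k\asymp(h+H_*)^{k+1}$, up to a factor $\sqrt{\log M}$ in the
upper bound when $d=2$.
\item[(ii)] If $d,k\ge2$, then
$\displaystyle\lim_{\theta\downarrow0}\ \limsup\ \Big|\frac{\log R_k}{\log(h+H_*)}-3\Big|=0$.
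\end{itemize}
In particular, for $h\le H_*$ the local $M$-exponent is $\gamma_d(k_*+1)/(k_*+1+\gamma_d)$.
\end{corollary}

\begin{proof}
For the upper bounds take $H=h+H_*$. The lower bound in (ii) is Theorem~\ref{thm:lower}. The one in
(i) is \eqref{eq:kim}, after two adjustments that put Kim's curves in $\Ck$. In his packing, use a
$C^\infty$ step $q$ from $0$ to $1$ as the time schedule, and a small amplitude constant. For the term
$h^{k+1}$, compare the constant uniform curve with $(\id+ch^{k+1}q((t-1)/h)\nabla\rho)_\#dx$, for a
fixed nonzero smooth $\rho$ supported in the interior of $\Omega$.
\end{proof}

\section{Discussion}\label{sec:disc}

\begin{remark}[Kim's conjecture]
Open Problem~1 of \cite{kim} asks for an estimator attaining \eqref{eq:kim} on every regular problem.
For $d\ge2$ and $k\ge3$ none exists, since $\mathcal G_{r_0}$ is regular and
$3/(3d+1)<(k+1)/(d(k+1)+1)$. Conjecture~1 there, which names a particular estimator, therefore fails
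too. The static rate $M^{-1/d}$ is not recovered as $k\to\infty$.
\end{remark}

\begin{remark}[The role of the dimension]
On an interval every vector field is a gradient. The field $w$ that drives the instability then
vanishes, and every additional derivative improves the rate.
\end{remark}

\paragraph{Limitations and outlook.} For $d,k\ge2$ we determine the local exponent, and not the risk
up to constants. For a fixed large $\theta$, our results only place the exponent between $2/(2d+1)$
and $3/(3d+1)$ (Theorems~\ref{thm:lower} and~\ref{thm:one}, and Lemma~\ref{lem:nest}). The
constraints are imposed up to the target time, and we do not claim Theorem~\ref{thm:lower} for curves
required to stay admissible for a fixed time beyond it. Nor do we claim it for the smaller regular
family of \cite[Proposition~2]{kim}, whose potentials vanish near $\partial\Omega$. Finally, the
design is equispaced, and the estimator is not claimed to be computationally efficient.

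\appendix

\section{Proof of the lower bound}\label{app:lower}

We work on $\TT$. All maps and fields are symmetric, and every operation used in the construction
preserves symmetry.

\subsection{Covariant derivatives in particle coordinates}

Let $X_t-\id$ be smooth and periodic with $|DX_t-I|\le1/4$. Then $X_t$ is a diffeomorphism of $\TT$
and of $\Omega$. Put $\mu_t=(X_t)_\#dx$ and
\[
 Gu=u+P\big((DX^\top DX-I)u\big).
\]
The operator $G$ is invertible on $L^2$ by a Neumann series. Both $G$ and $G^{-1}$ preserve
divergence-free fields, and on these $G=P\,DX^\top DX$. If $q$ is divergence-free, then
$G^{-1}q=(DX^\top DX)^{-1}(q+\nabla f)$, where $f$ solves the elliptic equation saying that this
field is divergence-free. Thus $G^{-1}q$ is smooth in $(t,x)$ if $q$ is.

Represent a field $u$ by $U=u\circ X$. Then $u$ is a gradient exactly when $P(DX^\top U)=0$. The
orthogonal complement of these $U$ in $L^2(dx)$ is $\{DX\,z:\dv z=0\}$. So $\Pi_{\mu_t}$ is
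represented by
\[
 \Pi U=U-DX\,G^{-1}P(DX^\top U).
\]
The field $\dot X\circ X^{-1}$ solves the continuity equation, and $v$ is its projection. With
$\Gamma=P(DX^\top\dot X)$, the chain rule gives
\begin{equation}\label{eq:lag}
 v\circ X=\dot X-DX\,G^{-1}\Gamma,\qquad
 (\nabla_tu)\circ X=\Pi\big(\partial_tU-DU\,G^{-1}\Gamma\big).
\end{equation}
Define the residual
\[
 \cE(X)=\dddot X+DX\,G^{-1}P(D\dot X^\top\ddot X).
\]
Since $D\dot X^\top\dot X$ is a gradient,
\begin{equation}\label{eq:gamma}
 \dot\Gamma=P(DX^\top\ddot X),\qquad \ddot\Gamma=P\big(DX^\top\cE(X)\big),\qquad
 \Pi\dddot X=\Pi\,\cE(X).
\end{equation}
We shall make $\cE$ and $\Gamma$ very small near time $T$.

\subsection{The background curve and the short scales}

Put $J=k+1$ and $X^\circ_t=\id+\sum_{j=1}^{3J+2}t^jy_j/j!$, where
\[
 y_1=\nabla\cos\pi x_1,\qquad y_2=\nabla(\cos\pi x_1\cos\pi x_2).
\]
The $j$-th time derivative of $\cE(X^\circ)$ at $0$ is $y_{j+3}$ plus a smooth field determined by
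$y_1,\dots,y_{j+2}$. Choose $y_3,y_4,\dots$ successively so that these derivatives vanish for
$0\le j<3J$. In particular $y_3=-P(Dy_1^\top y_2)$. This is nonzero, because
$Dy_1^\top y_2=\pi^3\cos\pi x_1\sin\pi x_1\cos\pi x_2\,e_1$ is not curl-free. Also
$\Gamma=\dot\Gamma=0$ at $t=0$, because $y_1$ and $y_2$ are gradients.

The background is $\bar X_t=X^\circ_{\epsilon_1(t-T)}$, $0\le t\le T$, for a small fixed
$\epsilon_1>0$. Its densities are $1+O(\epsilon_1)$ in $C^1$, and $\|\nabla_t^kv\|=O(\epsilon_1^{k+1})$.
Let $w=\epsilon_1^3y_3$, a nonzero divergence-free field. Fix $x_0$ in the interior of $\Omega$ and
$\xi\in\R^d$ with $w(x_0)\cdot\xi=1$.

For $\eta\downarrow0$ set
\[
 \lambda=e^{\ii\pi/6}=\lambda_0+\tfrac{\ii}2,\qquad \tau=\eta^{1/3},\qquad
 S=\frac{J}{\lambda_0}\log\frac1\eta,\qquad t=T+\tau s .
\]
The \emph{window} is $-S\le s\le0$. A family $F_\eta(s,x)$ of smooth functions on the window belongs
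to $\cS^\alpha$ if
\[
 \sup|\partial_s^i(\eta\nabla)^jF_\eta|=O(\eta^{\alpha'})\qquad\text{for all }i,j\ge0\text{ and }\alpha'<\alpha .
\]
Put $\cW^\alpha=e^{\lambda_0s}\cS^\alpha\subset\cS^\alpha$. All estimates are uniform in $T$ and in
the signs $\omega$ introduced below. Exponents add under products, and $\partial_t$ and $\nabla$ lower
them by at most one.

For $0<\sigma<1$, consider the norm
$\sum_{i+j\le l}\sup_s\|\partial_s^i(\eta\nabla)^jF\|_{C^\sigma(\TT)}$. It is submultiplicative up to
a constant, and $P,Q$ are bounded for it by Schauder's estimate, both uniformly in $\eta$. On
$\cS^\alpha$ it is $O(\eta^{\alpha-2\sigma})$. Taking $\sigma$ small shows that $P$ and $Q$ preserve
$\cS^\alpha$. By the Neumann series, so do $G^{-1}$ and $\Pi$ whenever $DX-I\in\cS^\kappa$, and then
$G^{-1}-I$ raises the exponent by $\kappa$. These operators act at fixed $s$, so the same holds for
$\cW^\alpha$. Since $|t-T|\le\tau S$ in the window, Taylor's formula gives
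\begin{equation}\label{eq:bg}
 \cE(\bar X),\ \Gamma(\bar X)\in\cS^J,\qquad
 D\bar X-I,\ \ w+P(D\dot{\bar X}^\top\ddot{\bar X})\in\cS^{1/3}.
\end{equation}

\subsection{The linearized equation}

Define
\[
 \cF(Z)=\cE(\bar X+\eta Z)-\cE(\bar X),\qquad B=\eta\,w\cdot\nabla,\qquad \cL=\partial_s^3-QB .
\]

\begin{lemma}[Linearization]\label{lem:lin}
If $Z,\tilde Z\in\cS^\kappa$ and $Z-\tilde Z\in\cW^\alpha$, then
$\cF(Z)-\cF(\tilde Z)-\cL(Z-\tilde Z)\in\cW^{\alpha+\kappa}$. The same is true with $\cS$ in place of
$\cW$.
\end{lemma}

\begin{proof}
For any two fields, $Df^\top g+Dg^\top f=\nabla(f\cdot g)$, so
\begin{equation}\label{eq:swap}
 P(Df^\top g)=-P(Dg^\top f).
\end{equation}
Let $X=\bar X+\eta Z$ and $q(Z)=-P(D\dot X^\top\ddot X)$. Then
$\cE(X)=\partial_t^3\bar X+\partial_s^3Z-DX\,G^{-1}q(Z)$. By \eqref{eq:swap},
\[
 q(Z)=q(0)-P\big(\tau D\dot{\bar X}^\top\partial_s^2Z-\tau^2D\ddot{\bar X}^\top\partial_sZ
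 +(\eta D\partial_sZ)^\top\partial_s^2Z\big).
\]
Hence $q(Z)-w\in\cS^\kappa$ and $q(Z)-q(\tilde Z)\in\cW^{\alpha+\kappa}$.

Put $E=DX-D\tilde X=\eta D(Z-\tilde Z)\in\cW^\alpha$. Both $DX-I$ and $D\tilde X-I$ lie in
$\cS^\kappa$, and $G^{-1}-\tilde G^{-1}=-G^{-1}(G-\tilde G)\tilde G^{-1}$. Therefore, modulo
$\cW^{\alpha+\kappa}$,
\[
 DX\,G^{-1}q(Z)-D\tilde X\,\tilde G^{-1}q(\tilde Z)\equiv Ew-P\big((E+E^\top)w\big)
 =QB(Z-\tilde Z)-P(E^\top w).
\]
By \eqref{eq:swap}, $P(E^\top w)=-\eta P(Dw^\top(Z-\tilde Z))\in\cW^{\alpha+1}$. The argument for
$\cS$ is identical.
\end{proof}

\begin{lemma}[Approximate right inverse]\label{lem:inv}
For $F\in\cW^\alpha$ there is $Z\in\cW^\alpha$ with $\cL Z-F\in\cW^{\alpha+1}$.
\end{lemma}

\begin{proof}
Extend $e^{-\lambda_0s}F$ in $s$ to a function supported in $[-S-1,1]$, using a linear extension
operator bounded in every $C^i$ norm \cite{seeley}. Expand it in a Fourier series of period
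$2\pi(2\lceil S\rceil+1)$. On the window,
\[
 F=\sum_{j\in\mathbb Z}e^{\zeta_js}f_j(x),\qquad \zeta_j=\lambda_0+\ii\nu_j,\qquad
 \nu_j=\frac{j}{2\lceil S\rceil+1},
\]
with $\|(\eta\nabla)^lf_j\|_\infty\le C\eta^{\alpha'}(1+|\nu_j|)^{-i}$ for all $i,l$ and
$\alpha'<\alpha$. The denominator of $\nu_j$ is odd and $\lambda_0^2=3/4$. Hence
\[
 |\operatorname{Re}\zeta_j^3|=3\lambda_0\,|\tfrac14-\nu_j^2|\ge c/S .
\]
Let $\Phi$ be the flow of $w$, let $\pm$ be the sign of $\operatorname{Re}\zeta_j^3$, and put
\[
 g_j=\int_0^{\pm1/\eta}e^{-\zeta_j^3\sigma}f_j\circ\Phi_{\eta\sigma}\,d\sigma,
 \qquad\text{so that}\qquad
 (\zeta_j^3-B)g_j=f_j-e^{\mp\zeta_j^3/\eta}f_j\circ\Phi_{\pm1}.
\]
Only flow times in $[-1,1]$ occur, so $g_j$ satisfies the bounds of $f_j$ multiplied by $CS$. Summing
over $j$ costs another factor $CS$, and powers of $S$ do not affect the classes. Thus
\[
 U=\sum_je^{\zeta_js}g_j,\qquad V=\sum_je^{\zeta_js}\zeta_j^{-3}f_j
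\]
are real fields in $\cW^\alpha$. They satisfy $\partial_s^3V=F$ and
$(\partial_s^3-B)U-F\in\cW^{\alpha+1}$, because $e^{-c/(S\eta)}$ is smaller than every power of $\eta$.

Take $Z=QU+PV$. Modulo $\cW^{\alpha+1}$ we get $\cL Z-F\equiv QBP(U-V)$. If $z$ is divergence-free,
then $\dv(w\cdot\nabla z)=\dv(z\cdot\nabla w)$, so $QBz=\eta Q(z\cdot\nabla w)$. Hence
$QBP(U-V)\in\cW^{\alpha+1}$.
\end{proof}

\subsection{The packing}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
\emph{Step 1 (wave packets).} Choose $m\asymp\eta^{-(1-2\kappa)d}$ disjoint balls of radius
$\eta^{1-\kappa}$, with centers $z_l$, inside the ball of radius $\eta^\kappa$ about $x_0$. Fix a
nonzero smooth $\chi$ supported in the open unit ball, and put $\chi_l(x)=\chi((x-z_l)/\eta^{1-\kappa})$.
For $\omega\in\{\pm1\}^m$, define on $\Omega$
\[
 Z_0=\eta^{1+\kappa}\,\nabla\operatorname{Re}\Big(e^{\lambda s+\ii\xi\cdot x/\eta}
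 \sum_l\omega_l\chi_l\Big),
\]
and extend it by reflection. This is a gradient in $\cW^\kappa$. We have $\lambda^3=\ii$ and
$\eta\nabla\chi_l\in\cS^\kappa$, and $w\cdot\xi=1+O(\eta^\kappa)$ on the balls. Consequently
$\cL Z_0=Q(\partial_s^3-B)Z_0\in\cW^{2\kappa}$. Lemma~\ref{lem:lin} with $\tilde Z=0$ gives
$\cF(Z_0)\in\cW^{2\kappa}$.

\emph{Step 2 (correction).} Suppose $Z\in\cW^\kappa$ and $\cF(Z)\in\cW^\alpha$, with
$\alpha\ge2\kappa$. Subtract from $Z$ the field that Lemma~\ref{lem:inv} assigns to $\cF(Z)$. By
Lemma~\ref{lem:lin}, the new value of $\cF$ lies in $\cW^{\alpha+\kappa}$. After a number of steps
independent of $\eta$, we have $Z-Z_0\in\cW^{2\kappa}$ and $\cF(Z)\in\cW^J$.

Now multiply $Z$ by a fixed smooth function of $s+S$ that vanishes for $s+S\le1$ and equals one for
$s+S\ge2$. Since $e^{-\lambda_0S}=\eta^J$, this changes $Z$ by an element of $\cS^J$. By
Lemma~\ref{lem:lin}, the same is true of $\cF(Z)$. With the modified $Z$, let $X=\bar X+\eta Z$ in the
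window and $X=\bar X$ before it. Set $\mu^\omega_t=(X_t)_\#dx$. By \eqref{eq:bg}, $\cE(X)\in\cS^J$.
The difference $\Gamma(X)-\Gamma(\bar X)$ vanishes near $s=-S$, and by \eqref{eq:gamma} its second
time derivative is in $\cS^J$. Hence $\Gamma(X)\in\cS^J$.

\emph{Step 3 (admissibility).} In the window, \eqref{eq:lag} and \eqref{eq:gamma} give in turn
\[
 v\circ X-\dot X\in\cS^J,\qquad (\nabla_tv)\circ X-\ddot X\in\cS^{J-1},\qquad
 (\nabla_t^2v)\circ X\in\cS^{J-2}.
\]
The middle statement uses $\Pi\ddot X=\ddot X-DX\,G^{-1}\dot\Gamma$. Each further covariant derivative
lowers the exponent by at most one. Thus $(\nabla_t^kv)\circ X\in\cS^1$, and it tends to zero
uniformly. Before the window the curve is the background. So $\|\nabla_t^kv\|\le\varepsilon$ on
$[0,T]$ if $\epsilon_1$ and then $\eta_0$ are chosen small.

In the window $DX-I\in\cS^\kappa$, and $\mu^\omega_t\circ X_t=1/\det DX_t$. Therefore
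$\sup_t\|\mu^\omega_t-1\|_{C^{\kappa/2}}\le C\epsilon_1+o(1)$, which gives
$|\log\mu_t^\omega|\le\theta$. Next, the map $\varphi\mapsto\det(I+\nabla^2\varphi)-1$ sends symmetric
mean-zero $C^{2,\kappa/2}$ functions to symmetric mean-zero $C^{\kappa/2}$ functions. Its derivative
at zero is the Laplacian, an isomorphism. The inverse function theorem gives a small $\varphi$ with
$\det(I+\nabla^2\varphi)=\mu^\omega_t$, and $\varphi$ is smooth by elliptic regularity. The inverse of
$\id+\nabla\varphi$ pushes $dx$ to $\mu_t^\omega$. It has the form $\id+\nabla\rho$, with $\rho$
symmetric and $\nabla^2\rho$ small. So $\mu_t^\omega\in\mathcal G_{r_0}$ for small $\epsilon_1,\eta_0$.

\emph{Step 4 (separation).} Put $f_l=\eta\chi_l\cos(\xi\cdot x/\eta)$. Then $|\nabla f_l|\le C$,
$|\nabla^2f_l|\le C/\eta$ and $\int|\nabla f_l|^2\ge c\eta^{(1-\kappa)d}$. Since $\bar X_T=\id$, we have
on $\Omega$
\[
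 X_T=\id+\eta^{1+\kappa}\sum_l\omega_l\nabla f_l+O(\eta^{1+3\kappa/2}).
\]
The Varshamov--Gilbert bound \cite[Lemma~2.9]{tsy} provides at least $2^{m/8}$ sign vectors that
differ pairwise in at least $m/8$ places. For two of them, let $f=\sum_l(\omega_l-\omega_l')f_l$. This
function is $C$-Lipschitz and is supported in a ball of radius $\eta^\kappa$. Expanding $f\circ X_T$
by Taylor's formula,
\[
 \int f\,d(\mu_T^\omega-\mu_T^{\omega'})=\eta^{1+\kappa}\int|\nabla f|^2\,dx
 +O(\eta^{1+3\kappa/2+\kappa d})\ge c\eta^{1+(d+1)\kappa}.
\]
The left side is at most $CW_1(\mu_T^\omega,\mu_T^{\omega'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $0<\kappa<1/6$ with $3(1+3\kappa)(1+(d+1)\kappa)\le\beta$. Apply Proposition~\ref{prop:pack}
with $\eta=H^{3(1+3\kappa)}$, where $H=h+H_*$. For small $H$, the curves agree up to time $T-H/2$, and
their endpoints are $cH^\beta$-separated in $W_1\le W_2$.

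If $h\ge H_*$, the curves agree on $[0,1]$, and the triangle inequality gives the bound. The same
argument with $H=h$ proves the statement about the exact past.

If $h<H_*$, at most $N(1+H_*/\Delta)\le2MH_*=2H_*^{-3d}$ observations depend on the curve. Each
contributes at most $2\theta$ to the Kullback--Leibler divergence between two hypotheses. The
logarithm of the number of hypotheses is at least $cH^{-3d(1+3\kappa)(1-2\kappa)}$, and
$(1+3\kappa)(1-2\kappa)>1$. So the divergences are negligible compared with this logarithm as
$H\to0$. Fano's method \cite[Theorem~2.5]{tsy} then bounds the risk below by a constant times the
separation.
\end{proof}

\section{Iterated pooling and the proof of Theorem~\ref{thm:one}}\label{app:pool}

\subsection{The estimator}

The first lemma is known \cite{ast,divol}; we recall the argument in the form we need.

\begin{lemma}[Empirical measures]\label{lem:emp}
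If $|\log\mu|\le\theta$ on $\Omega$, the empirical measure of $m$ independent samples from $\mu$
satisfies $\E W_2^2(\hat\mu,\mu)\le C\psi_d(m)^2$.
\end{lemma}

\begin{proof}
Random reflections give a sample from the normalized extension of $\mu$ to $\TT$, and folding back is
$1$-Lipschitz. On $\TT$, the heat flow for time $t$ moves a measure by at most $\sqrt{2dt}$. Apply
Peyre's inequality $W_2(\nu,\nu')\le2(\inf\nu)^{-1/2}\|\nu-\nu'\|_{\dot H^{-1}}$ \cite{peyre} to the
smoothed measures. This gives the bound
$Ct+Cm^{-1}\sum_{\xi\in\pi\mathbb Z^d\setminus0}|\xi|^{-2}e^{-2t|\xi|^2}$. Take $t=m^{-2/d}$.
\end{proof}

Fix a degree $1\le p\le k$, and define the Taylor displacement of a curve by
\[
 u_{s,t}=\sum_{j=1}^p\frac{(t-s)^j}{j!}\,(\nabla_t^{j-1}v)_s .
\]
Primes will refer to a second curve.

\begin{proposition}[Iterated pooling]\label{prop:pool}
Let $\ell$ be a positive integer multiple of $\Delta$. Let $I$ be the set of design times in an
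interval of length $2p\ell$ whose endpoints are design times, and suppose $T-s\le A\ell$ for $s\in I$.
Assume that all $\mu,\mu'\in\Ck$ satisfy
\begin{align}
 \|X_{s,t}-\id-u_{s,t}\|_2&\le\delta &&(s\in I,\ t\in I\cup\{T\}),\label{eq:a}\\
 \|u_{s,t}-u'_{s,t}\|_2&\le A\big(W_2(\mu_s,\mu_s')+W_2(\mu_t,\mu'_t)+\delta\big)&&(s,t\in I).\label{eq:b}
\end{align}
Then $R_k\le C(\delta+\psi_d(M\ell))$, where $C=C(d,p,\theta,A)$.
\end{proposition}

\begin{proof}
Write $\psi=\psi_d(M\ell)$.

\emph{Step 1 (from marginals to drift).} For $s\in I$, choose a sign such that $s_j=s\pm j\ell\in I$
for $0\le j\le p$. The difference $u_{s,t}-u'_{s,t}$ is a polynomial of degree at most $p$ in $t$ that
vanishes at $t=s$. Lagrange interpolation at the $s_j$ and \eqref{eq:b} give
\[
 \|u_{s,t}-u'_{s,t}\|_2\le C\frac{|t-s|}\ell\Big(\max_jW_2(\mu_{s_j},\mu'_{s_j})+\delta\Big)
 \qquad(|t-s|\le A\ell).
\]
Given estimates $(\hat\mu_t)_{t\in I}$, choose for each $s$ a curve $\mu'\in\Ck$ that minimizes
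$\max_jW_2(\hat\mu_{s_j},\mu'_{s_j})$ to within $\psi$. Put $\hat u_{s,t}=u'_{s,t}$. To make the choice
measurable, take the first suitable member of a fixed sequence of curves whose vectors
$(\mu'_{s_j})_j$ are dense among all such vectors. By the triangle inequality,
\begin{equation}\label{eq:drift}
 \|u_{s,t}-\hat u_{s,t}\|_2\le C\frac{|t-s|}\ell
 \Big(\max_jW_2(\mu_{s_j},\hat\mu_{s_j})+\delta+\psi\Big).
\end{equation}

\emph{Step 2 (folds).} Let $\vartheta\in(0,1)$ be a constant chosen below, and let $m=\vartheta M\ell$.
We may assume $m\ge8$, since otherwise $\psi$ is bounded below. Number the observations in time order.
For $1\le i\le J:=\lfloor\log_2m\rfloor$, let fold $i$ consist of those whose number is congruent to
$2^{i-1}$ modulo $2^i$. The folds are disjoint. For $t\in I$, the set
$I_t=\{s\in I:|s-t|\le\vartheta\ell\}$ carries at least $m$ consecutive observations. It therefore
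carries at least $m2^{-i-1}$ from fold $i$.

\emph{Step 3 (iteration).} Start with $\hat\mu_t^{J+1}=dx$. For $i=J,\dots,2$, compute $\hat u$ from
$\hat\mu^{i+1}$ as in Step~1. Let $\hat\mu^i_t$ be the empirical measure of the points
$x+\hat u_{s,t}(x)$, where $x$ runs over the fold-$i$ observations with time $s\in I_t$. Put
$e_i=\max_{t\in I}(\E W_2^2(\hat\mu^i_t,\mu_t))^{1/2}$.

Pair each point $x+\hat u_{s,t}(x)$ with $X_{s,t}(x)$. The latter points are independent with law
$\mu_t$, and $\hat u$ is independent of fold $i$. By \eqref{eq:a}, \eqref{eq:drift} and
Lemma~\ref{lem:emp},
\[
 e_i\le C_1\vartheta\,(e_{i+1}+\delta+\psi)+C_1\delta+C_\vartheta2^{i/2}\psi ,
\]
where $C_1$ does not depend on $\vartheta$. Choose $\vartheta$ with $C_1\vartheta\le1/2$. Since
$e_{J+1}\le\sqrt d$ and $2^{-J}\le2/m\le C\psi$, summation gives $e_2\le C(\delta+\psi)$.

\emph{Step 4 (forecast).} Compute $\hat u$ from $\hat\mu^2$. Output the empirical measure of the
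points $x+\hat u_{s,T}(x)$, over the fold-$1$ observations with time $s\in I$. The same pairing bounds
its risk by $C(e_2+\delta+\psi)$.
\end{proof}

\subsection{Two deterministic estimates}

We write $\cM$ for the centered Hardy--Littlewood maximal operator, which is bounded on $L^2$.

\begin{lemma}[Stability of almost Lipschitz gradients]\label{lem:stab}
There is $\epsilon_0=\epsilon_0(d)>0$ with the following property. Let $\mu,\mu'\le e^\theta$ be
probability densities on $\Omega$, and let $u,u'$ be gradients of $C^1$ functions. Suppose that
\begin{equation}\label{eq:almost}
 |u(x)-u(y)|\le\epsilon_0|x-y|+g(x)+g(y)\quad(x,y\in\Omega),\qquad g\ge0,\quad\|g\|_2\le\delta,
\end{equation}
and that $u'$ satisfies a bound of the same form. Then, with $F=\id+u$ and $F'=\id+u'$,
\[
 \|u-u'\|_{L^2(\mu)}\le C_{d,\theta}\big(W_2(\mu,\mu')+W_2(F_\#\mu,F'_\#\mu')+\delta\big).
\]
\end{lemma}

\begin{proof}
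Write $u=\nabla\varphi$ and extend $g$ by zero. The convex set $U=\{z\in\Omega:|z-x|\le|x-y|\}$ has
volume at least $c_d|x-y|^d$. By the potential estimate \cite[Lemma~7.16]{gt}, every $f\in C^1(U)$
satisfies
\[
 |f(x)-f(y)|\le C_d\int_U|\nabla f(z)|\big(|z-x|^{1-d}+|z-y|^{1-d}\big)dz .
\]
Apply this to $f(z)=\varphi(z)-u(x)\cdot z$, and split the integral into dyadic annuli. We obtain
\begin{equation}\label{eq:breg}
 |\varphi(y)-\varphi(x)-u(x)\cdot(y-x)|\le C_d|x-y|\big(\epsilon_0|x-y|+g(x)+\cM g(x)+\cM g(y)\big).
\end{equation}

By \eqref{eq:almost}, $W_2(F'_\#\mu,F'_\#\mu')\le C(W_2(\mu,\mu')+\delta)$. It therefore suffices to
prove the bound $C(D+\delta)$, where $D=W_2(F_\#\mu,F'_\#\mu)$. By gluing, there are random points
$x,y$, each of law $\mu$, with $\E|F(x)-F'(y)|^2=D^2$. Put $\varrho^2=\E|x-y|^2$. Since
$\E\varphi(x)=\E\varphi(y)$, inequality \eqref{eq:breg} gives
\[
 |\E\,u(x)\cdot(x-y)|\le C_d\epsilon_0\varrho^2+C\delta\varrho .
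\]
The same bound holds for $\E\,u'(y)\cdot(x-y)$. As $x-y=F(x)-F'(y)-u(x)+u'(y)$, it follows that
$\varrho^2\le D\varrho+2C_d\epsilon_0\varrho^2+C\delta\varrho$. For small $\epsilon_0$ we get
$\varrho\le C(D+\delta)$. Finally $u(x)-u'(x)=(F(x)-F'(y))+(F'(y)-F'(x))$, and by \eqref{eq:almost} its
$L^2$ norm is at most $D+C(\varrho+\delta)$.
\end{proof}

\begin{lemma}[Bounded acceleration gives spatial regularity]\label{lem:hj}
Let $\mu\in\mathcal C_1(\varepsilon,\theta)$ and $[s-L,s+L]\subset[0,T]$. There is $g\ge0$ with
$\|g\|_2\le C_{d,\theta}\,\varepsilon L$ and
\[
 |v_s(x)-v_s(y)|\le C_d\big(|x-y|/L+g(x)+g(y)\big).
\]
\end{lemma}

\begin{proof}
Extend the curve periodically to $\R^d$. Write $v=\nabla\phi$ and $V=\partial_t\phi+|v|^2/2$, so that
$\nabla V=a$. For $x,z\in\R^d$, put $x_t=X_{s,t}(x)$ and $z_t=(1-|t-s|/L)z$. Define
\[
 E(t)=\phi_t(x_t+z_t)-\phi_t(x_t)-v_t(x_t)\cdot z_t,\qquad
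 F(t)=V_t(x_t+z_t)-V_t(x_t)-a_t(x_t)\cdot z_t .
\]
With $q=v_t(x_t+z_t)-v_t(x_t)$, direct differentiation gives, for $t\ne s$,
\[
 \dot E=F-\tfrac12|q|^2+q\cdot\dot z_t\le F+\frac{|z|^2}{2L^2}.
\]
We have $E(s\pm L)=0$. Integration over $[s-L,s]$ bounds $E(s)$ above, and integration over $[s,s+L]$
bounds it below. Thus $|E(s)|\le|z|^2/(2L)+\int_{s-L}^{s+L}|F|\,dt$.

Now $|F(t)|\le|z|\big(|a_t(x_t)|+\int_0^1|a_t(x_t+\sigma z_t)|\,d\sigma\big)$. Its average over $z$ in
the ball $B_r$ is at most $2r(\cM a_t)(x_t)$. Put $g(x)=\int_{s-L}^{s+L}(\cM a_t)(x_t)\,dt$. The density
bounds and the maximal inequality give $\|g\|_2\le C\varepsilon L$, and for all $r>0$,
\[
 \frac1{|B_r|}\int_{B_r}|\phi_s(x+z)-\phi_s(x)-v_s(x)\cdot z|\,dz\le\frac{r^2}{2L}+2rg(x).
\]
Use this at $x$ with radius $r=|x-y|$, and at $y$ with radius $2r$. The two affine approximations of
$\phi_s$ then differ by at most $C_d(r^2/L+rg(x)+rg(y))$ in mean absolute value on $x+B_r$. Their
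difference has gradient $v_s(x)-v_s(y)$, so this mean is at least $c_dr|v_s(x)-v_s(y)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $p=k$ and $\ell=\Delta\lceil H/\Delta\rceil\in[H,2H]$. Let $I$ be the design times in
$[1-(A_0+2p)\ell,\,1-A_0\ell]$, where $A_0$ is a large integer depending on $d$. For small $c$ this
interval lies in $[1/2,1]$. We verify the hypotheses of Proposition~\ref{prop:pool} with
$\delta=C\varepsilon\ell^{k+1}$. In both cases $\nabla_t^jv=D_t^jv$ for $j\le k$, so \eqref{eq:a} is
Taylor's formula along trajectories.

If $k=1$, apply Lemma~\ref{lem:hj} with $L=A_0\ell$. For large $A_0$, the field $u_{s,t}=(t-s)v_s$
satisfies \eqref{eq:almost} for all $s,t\in I$. By \eqref{eq:a},
$W_2((\id+u_{s,t})_\#\mu_s,\mu_t)\le C\delta$. Lemma~\ref{lem:stab} now gives \eqref{eq:b}.

If $d=1$, let $q_t$ be the quantile function of $\mu_t$. The flow is increasing, so
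$X_{s,t}\circ q_s=q_t$, and it is $e^{2\theta}$-Lipschitz. Therefore
\[
 \|X_{s,t}-X'_{s,t}\|_{L^2(\mu_s)}\le\|q_t-q'_t\|_2+\|X'_{s,t}\circ q'_s-X'_{s,t}\circ q_s\|_2
 \le W_2(\mu_t,\mu'_t)+e^{2\theta}W_2(\mu_s,\mu'_s).
\]
Together with \eqref{eq:a}, this gives \eqref{eq:b}.
\end{proof}

\section{Regularity at order two and the proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{lemma}[Nesting]\label{lem:nest}
For $1\le j\le k$ we have $\Ck\subset\mathcal C_j(C_{d,k}(1+\varepsilon),\theta)$.
\end{lemma}

\begin{proof}
Along a curve with $\int\operatorname{Lip}(v_t)\,dt<\infty$, parallel transport gives linear
isometries $\mathcal T_t$ from the tangent space at $\mu_t$ to that at $\mu_0$. They satisfy
$\frac d{dt}\mathcal T_tu_t=\mathcal T_t\nabla_tu$ for absolutely continuous tangent fields
\cite{ag,gigli}. The field $\id$ is a gradient and $\nabla_t\,\id=v$. So $f(t)=\mathcal T_t\,\id$ obeys
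$\|f\|\le\sqrt d$ and $\|f^{(j+1)}\|=\|\nabla_t^jv\|$. Apply the Landau--Kolmogorov inequality
$\sup\|f^{(j+1)}\|\le C_k(\sup\|f\|+\sup\|f^{(k+1)}\|)$ on $[0,T]$.
\end{proof}

We may thus assume $k=2$. We work on $\TT$ and write $b=\nabla_t^2v$. The difficulty is that $b$
controls only the gradient part of $D_ta$, through
\begin{equation}\label{eq:weak}
 Q(\mu D_ta)=Q(\mu b).
\end{equation}
For $1<p<\infty$, let $\|\cdot\|_{p,\infty}$ be a Banach norm on weak $L^p(\TT)$. We use the standard
facts that H\"older's inequality (with a constant) and Minkowski's inequality hold in these spaces,
and that $Q$ is bounded on them. By the density bounds, composition with the flow changes these norms
by a bounded factor. Write $u^z=u(\cdot+z)-u$. A \emph{dyadic} number is an integer power of $2$.

\begin{proposition}[Spatial regularity at order two]\label{prop:reg}
Let $1/3<\alpha<1/2$. There are $\theta_0,C>0$, depending only on $d$ and $\alpha$, with the following
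property. If $\mu\in\mathcal C_2(\varepsilon,\theta_0)$ and $K=\max(1,\sup_t\|b_t\|_2^{1/3})$, then
\begin{equation}\label{eq:K}
 \|v_t^z\|_{6,\infty}\le K|z|^{1-\alpha},\qquad\|a_t^z\|_{3,\infty}\le K^2|z|^{1-2\alpha}
 \qquad(0\le t\le T,\ z\in\R^d).
\end{equation}
Moreover, for each dyadic $r\le1$ there is a $C^1$ field $\bar a$ such that, at all times,
\begin{equation}\label{eq:proxy}
 \|a-\bar a\|_{3,\infty}\le CK^2r^{1-2\alpha},\qquad\|D_t\bar a\|_{2,\infty}\le CK^3r^{1-3\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\theta=\theta_0$ be a small dyadic number, so that $|\mu-1|\le2\theta$. The constants $C$ in this
proof do not depend on $\theta$. Redefine $K$ as the smallest number that is at least
$\max(1,\sup_t\|b_t\|_2^{1/3})$ and satisfies \eqref{eq:K}. It is finite, because the reflected fields
$v,a$ are Lipschitz. We first prove \eqref{eq:proxy} for this $K$. We then show that \eqref{eq:K}
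holds with $K/2$ in place of $K$. By minimality, $K$ then has the stated value.

Fix a smooth radial probability density $\chi$ supported in the unit ball. Let $S_r$ be convolution
with $\chi_r=r^{-d}\chi(\cdot/r)$, and let $Q_r=QS_r$. Repeated indices are summed.

\emph{Step 1 (a smoothed acceleration).} Define $\bar a$ by
\[
 \bar a=Q_r\big(\mu a-(\mu-1)\bar a\big).
\]
A Neumann series in $L^2$ solves this equation, and the solution is smooth in $x$ and $C^1$ in
$(t,x)$. Put $e=a-\bar a$. Since $Qa=a$,
\begin{equation}\label{eq:abar}
 \bar a=Q_r(\mu e+\bar a)=S_ra+Q_r((\mu-1)e).
\end{equation}
Hence $\|e\|_{3,\infty}\le\|a-S_ra\|_{3,\infty}+C\theta\|e\|_{3,\infty}$, which gives the first bound in
\eqref{eq:proxy}.

We also need a decomposition $\bar a=\sum_\rho a_{(\rho)}$ over dyadic $\rho\in[r,1]$. Take
$a_{(1)}=S_1a$ and $a_{(\rho)}=(S_\rho-S_{2\rho})a$ for $\rho<1$, and add $Q_r((\mu-1)e)$ to $a_{(r)}$.
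By \eqref{eq:K}, and because $a$ has mean zero,
\begin{equation}\label{eq:pieces}
 \|a_{(\rho)}\|_{3,\infty}+\rho\|\nabla a_{(\rho)}\|_{3,\infty}\le CK^2\rho^{1-2\alpha}.
\end{equation}

\emph{Step 2 (its material derivative).} The matrix kernel $\mathsf k$ of $Q_r$ is a mollified
Hessian of the Green function of $\TT$, so $|\nabla\mathsf k(z)|\le C(r+|z|)^{-d-1}$ on $[-1,1]^d$. Put
\[
 \mathcal B(u,f)=u_j\partial_jQ_rf-Q_r\partial_j(u_jf)
 =\int\partial_j\mathsf k(z)\big(u_j(x)-u_j(x-z)\big)f(x-z)\,dz .
\]
Then
\begin{equation}\label{eq:comm}
 \|\mathcal B(u,f)\|_{2,\infty}\le C\|f\|_{3,\infty}\int_{[-1,1]^d}
 \frac{\|u^z\|_{6,\infty}}{(r+|z|)^{d+1}}\,dz .
\end{equation}
The continuity equation gives $\partial_t(\mu e)=\mu D_te-\partial_j(v_j\mu e)$. Differentiating the
first identity in \eqref{eq:abar} and using \eqref{eq:weak}, we find
\[
 \partial_t\bar a=Q_r\big(\mu b-(\mu-1)D_t\bar a-\partial_j(v_j\mu e)-v_j\partial_j\bar a\big).
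\]
Adding $v_j\partial_j\bar a=v_j\partial_jQ_r(\mu e+\bar a)$ yields
\begin{equation}\label{eq:Dabar}
 D_t\bar a=Q_r\big(\mu b-(\mu-1)D_t\bar a\big)+\mathcal B(v,\mu e)+[v_j,Q_r]\partial_j\bar a .
\end{equation}
By \eqref{eq:comm}, $\|\mathcal B(v,\mu e)\|_{2,\infty}\le CK^3r^{1-3\alpha}$.

For the last term of \eqref{eq:Dabar}, fix $\rho$ and let $u=S_\rho v$. By \eqref{eq:K},
\[
 \|v-u\|_{6,\infty}+\rho\|\nabla u\|_{6,\infty}\le CK\rho^{1-\alpha},\qquad
 \|u^z\|_{6,\infty}\le CK\min(|z|\rho^{-\alpha},|z|^{1-\alpha}).
\]
We have the identity
\[
 [v_j,Q_r]\partial_ja_{(\rho)}=[v_j-u_j,Q_r]\partial_ja_{(\rho)}+\mathcal B(u,a_{(\rho)})
 +Q_r\big((\dv u)a_{(\rho)}\big).
\]
By \eqref{eq:pieces} and H\"older's inequality, the first and third terms have weak $L^2$ norm at most
$CK^3\rho^{1-3\alpha}$. By \eqref{eq:comm}, the second has norm at most
$CK^3\rho^{1-3\alpha}\log(2\rho/r)$. Because $\alpha>1/3$, the sum over dyadic $\rho\ge r$ is at most
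$CK^3r^{1-3\alpha}$. Thus \eqref{eq:Dabar} gives
$\|D_t\bar a\|_{2,\infty}\le C\theta\|D_t\bar a\|_{2,\infty}+CK^3r^{1-3\alpha}$, and \eqref{eq:proxy}
follows.

\emph{Step 3 (the density seen from a particle).} Let $F^0$ be the smooth radial vector field with
$\dv F^0=\chi_1-\chi_2$. It is odd and curl-free. It vanishes for $|z|\ge2$, because
$\int(\chi_1-\chi_2)=0$. Let $F$ be $F^0$ or one of its first partial derivatives. For dyadic
$r\le1/\theta$, put $F_r=r^{1-d}F(\cdot/r)$, $\rho=\theta r$ and
\[
 m(t,x)=\int_{\R^d}F_r(z)\,\mu_t(x+z)\,dz .
\]
Since $\int F=0$, we have $|m|\le C\rho$. Transporting both $x$ and $x+z$ by the flow gives
\begin{equation}\label{eq:m}
 D_tm=\int DF_r\,v^z\,\mu(x+z)\,dz,\qquad
 D_t^2m=\int\big(DF_r\,a^z+D^2F_r(v^z,v^z)\big)\mu(x+z)\,dz .
\end{equation}
Write $a=e+\bar a$, using Steps 1 and 2 at the finer scale $\rho$. Split $D_t^2m=m_1+m_2$, with
$m_1=\int DF_r\,e^z\mu(x+z)\,dz$. Then
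\[
 D_tm_2=\int\big(DF_r(D_t\bar a)^z+D^2F_r(v^z,\bar a^z+2a^z)+D^3F_r(v^z,v^z,v^z)\big)\mu(x+z)\,dz .
\]
We have $\|D^jF_r\|_1\le Cr^{1-j}$ and $r^{1-3\alpha}\le\rho^{1-3\alpha}$. With
$\Lambda=K\rho^{-\alpha}\ge1$, the bounds \eqref{eq:K} and \eqref{eq:proxy} therefore give, at all
times,
\begin{equation}\label{eq:m12}
 \|m_1\|_{3,\infty}\le C\rho\Lambda^2,\qquad\|D_tm_2\|_{2,\infty}\le C\rho\Lambda^3 .
\end{equation}

Fix $t$ and $0<\tau\le1/4$. Let $U\subset[0,T]$ be an interval of length $2\tau$ with $t$ as an
endpoint. Along a trajectory, for $t+\sigma\in U$,
\[
 \Big|m(t+\sigma)-m(t)-\sigma D_tm(t)-\frac{\sigma^2}2m_2(t)\Big|
 \le C\tau\int_U|m_1|+C\tau^2\int_U|D_tm_2| .
\]
Using $|\sigma|=\tau$ and $|\sigma|=2\tau$, we obtain
\[
 \tau|D_tm(t)|+\tau^2|m_2(t)|\le C\Big(\rho+\tau\int_U|m_1|+\tau^2\int_U|D_tm_2|\Big).
\]
By \eqref{eq:m12}, the second term in parentheses has weak $L^3$ norm at most $C\rho(\tau\Lambda)^2$,
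and the third has weak $L^2$ norm at most $C\rho(\tau\Lambda)^3$. Hence, at time $t$,
\[
 \big|\{\tau|D_tm|+\tau^2|m_2|>C\rho\}\big|\le C(\tau\Lambda)^6 .
\]
This is trivially true for $\tau>1/4$ as well. Letting $\tau$ vary, and adding the bound on $m_1$, we
conclude that
\begin{equation}\label{eq:gain}
 \|D_tm\|_{6,\infty}\le CK(\theta r)^{1-\alpha},\qquad
 \|D_t^2m\|_{3,\infty}\le CK^2(\theta r)^{1-2\alpha}.
\end{equation}

\emph{Step 4 (closing the estimate).} If $u$ is a gradient, integration by parts gives
$\int DF_r\,u^z\,dz=\int(\dv F_r)(z)\,u(x+z)\,dz$, because both $F_r$ and $u$ are curl-free. The right
side is $(S_r-S_{2r})u$ if $F=F^0$, and $-r\partial_i(S_r-S_{2r})u$ if $F=\partial_iF^0$. Replacing
$\mu$ by $1$ in the first formula of \eqref{eq:m} costs at most $C\theta Kr^{1-\alpha}$ in weak $L^6$.
So \eqref{eq:gain} gives
\[
 \|(S_r-S_{2r})v\|_{6,\infty}+r\|\nabla(S_r-S_{2r})v\|_{6,\infty}\le CK(\theta r)^{1-\alpha}.
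\]
Also $\|\nabla S_{2/\theta}v\|_{6,\infty}\le CK\theta^\alpha$ by \eqref{eq:K}. Now use
$v=S_{2/\theta}v+\sum_{r\le1/\theta}(S_r-S_{2r})v$. For $|z|\le\sqrt d$, which suffices by
periodicity,
\[
 \|v^z\|_{6,\infty}\le CK\theta^\alpha|z|+CK\sum_r\min(1,|z|/r)(\theta r)^{1-\alpha}
 \le C\theta^\alpha K|z|^{1-\alpha}.
\]
With this improved bound, the quadratic term in \eqref{eq:m} has weak $L^3$ norm at most
$C\theta^{2\alpha}K^2r^{1-2\alpha}$. Since $2\alpha>1-2\alpha$, the second formula of \eqref{eq:m}
gives in the same way
\[
 \|(S_r-S_{2r})a\|_{3,\infty}+r\|\nabla(S_r-S_{2r})a\|_{3,\infty}\le CK^2(\theta r)^{1-2\alpha}.
\]
Together with $\|\nabla S_{2/\theta}a\|_{3,\infty}\le CK^2\theta^{2\alpha}$, this yields
$\|a^z\|_{3,\infty}\le C\theta^{1-2\alpha}K^2|z|^{1-2\alpha}$. For small $\theta$, \eqref{eq:K}
therefore holds with $K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
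Choose $\alpha\in(1/3,1/\beta)$, and take $\theta_0$ from Proposition~\ref{prop:reg}. By
Lemma~\ref{lem:nest}, $K\le C(d,k,\varepsilon)$. We apply Proposition~\ref{prop:pool} with $p=2$,
$\ell=\Delta\lceil H/\Delta\rceil$, $\delta=C\ell^\beta$, and $I$ the design times in $[1-4\ell,1]$.

\emph{Condition \eqref{eq:a}.} Let $0<|t-s|\le1$ and $f=a_t\circ X_{s,t}-a_s$. By \eqref{eq:proxy} with
$r\asymp|t-s|^{1/\alpha}$,
\[
 \|f\|_{2,\infty}\le C\big(r^{1-2\alpha}+|t-s|r^{1-3\alpha}\big)\le C|t-s|^{1/\alpha-2}.
\]
Also $\|f\|_{3,\infty}\le C$, by \eqref{eq:K} and because $a$ has mean zero. For $0<\sigma<1$,
interpolation on $\TT$ gives $\|f\|_2\le C_\sigma\|f\|_{2,\infty}^{1-\sigma}\|f\|_{3,\infty}^\sigma$.
Since $1/\alpha>\beta$, a small $\sigma$ yields $\|f\|_2\le C|t-s|^{\beta-2}$. Integrating twice in $t$
proves \eqref{eq:a}.

\emph{Condition \eqref{eq:b}.} Let $f_1=v_s$ and $f_2=a_s$. For $j=1,2$, put
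\[
 g_j(x)=\int_{|z|\le2\sqrt d}|f_j^z(x)|\,|z|^{-d-1+j/\beta}\,dz .
\]
By \eqref{eq:K} and $\alpha<1/\beta$, we have $\|g_j\|_{6/j,\infty}\le C$. As $\beta<3$, it follows that
$\|g_j^{\beta/j}\|_2\le C$. Averaging $|f_j(x)-f_j(z)|+|f_j(z)-f_j(y)|$ over the ball
$|z-x|\le|x-y|$ gives
\[
 |f_j(x)-f_j(y)|\le C|x-y|^{1-j/\beta}\big(g_j(x)+g_j(y)\big)\qquad(x,y\in\Omega).
\]
By Young's inequality, for every $\sigma>0$,
\[
 \ell^j|f_j(x)-f_j(y)|\le\sigma|x-y|+C_\sigma\ell^\beta\big(g_j(x)^{\beta/j}+g_j(y)^{\beta/j}\big).
\]
Taking $\sigma$ small, we see that the gradient field $u_{s,t}=(t-s)v_s+\frac12(t-s)^2a_s$ satisfies
\eqref{eq:almost} with $\delta=C\ell^\beta$ for all $s,t\in I$. Lemma~\ref{lem:stab} and \eqref{eq:a}
give \eqref{eq:b}.
\end{proof}

\end{document}
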